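# The Limits of Compact Formulations for k-Cardinality Trees in Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

The k-Cardinality Tree problem asks for a lightest tree with exactly k edges in a weighted graph. Chimani, Kandyba, Ljubić and Mutzel solve it with a directed cut formulation, whose LP bound is very tight on their sparse and regular benchmarks. We ask how much a different formulation could gain on graphs of this kind.

Consider weights in $[0,1]$ on the complete graph $K_n$, such that the edges of weight below 1 form a bounded-degree graph with few short cycles. Take any polynomial-size LP-relaxation for $K_n$ that does not depend on the weights. We prove that, for almost every numbering of the nodes, its bound exceeds the directed cut bound by at most $o(n)$. This holds for each such instance individually and for every k. It needs no symmetry assumption and no enlargement of the instance.

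Consequently, on suitable instances all these relaxations have a gap above 1.03 for edge weights, and an arbitrarily large gap once node weights are allowed. An example shows that the assumption on short cycles is necessary.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization—*Linear programming*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*Network problems*

General Terms: Theory

Additional Key Words and Phrases: k-Cardinality tree, directed cuts, extended formulations, lower bounds, girth

## 1. INTRODUCTION

An instance of the *k-Cardinality Tree problem* (KCT) consists of an edge-weighted graph and an integer k. The task is to find a subtree with k edges and minimum weight. We also allow weights on the nodes.

Fischetti et al. [1994] modeled the problem by generalized subtour elimination constraints. Chimani et al. [2009] introduced the directed cut formulation (DCut) and showed that it is exactly as strong as this model and as a multi-commodity flow model. On their sparse and regular benchmark graphs the LP bound was nearly optimal, and very few cuts had to be separated. Simonetti et al. [2013] later added further valid inequalities.

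Such comparisons treat one formulation at a time. The theory of extended formulations [Yannakakis 1991] treats all of them at once. The closest result to ours is due to Ghosh and Tulsiani [2018]. Building on Chan et al. [2016], they show that for constraint satisfaction problems no polynomial-size LP has a better worst-case guarantee than the basic LP. Kothari et al. [2017], Kothari and Lin [2026], and Pelleriti and Pokutta [2026] reach much larger sizes, the last also for approximating the traveling salesman problem. These proofs embed a small instance into a larger one or use specially encoded instances. Brown-Cohen and Raghavendra [2020] treat random constraint satisfaction problems. None of these results determines what an LP can achieve on an arbitrary given sparse instance.

In this paper we determine this, up to $o(n)$, for locally tree-like KCT instances with bounded weights. After a random renumbering of the nodes, no polynomial-size formulation for $K_n$ is asymptotically stronger than DCut. It is not even stronger than the initial LP of Chimani et al., which contains no cut constraints. The instances covered include random regular graphs of fixed degree with arbitrary bounded weights, where missing edges are charged a constant penalty.

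The main obstacle is that a solution is a subgraph of the instance, so the two cannot be randomized independently. We overcome it by gradually rewiring the graph into one where the fractional solution can be realized.

Section 2 states the result. In Section 3 we turn a fractional solution into a packing of small trees. Section 4 contains the central estimate, and Section 5 uses it to construct a feasible point of an arbitrary formulation. Section 6 gives the examples.

## 2. FORMULATIONS AND THEIR BOUNDS

### 2.1 The Directed Cut Relaxation

We work on $K_n$ with node set $V$, and call its nodes and edges *elements*. Each element $e$ has a weight $w_e\in[0,1]$. An edge is *light* if $w_e<1$. A sparse instance takes this form if we give the missing edges a common penalty, at least as large as all other weights, and then shift and scale.

Add an artificial root $0$. The initial LP of Chimani et al. [2009, Section 5.1], which we call Init, has variables $0\le x,y\le1$ and the constraints

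$$\sum_{u,v\in V}x_{uv}=k,\qquad \sum_{v\in V}x_{0v}=1,\qquad x_{0v}+\sum_{u\in V}x_{uv}=y_v,\qquad x_{uv}+x_{vu}\le y_u. \tag{1}$$

With $z_{\{u,v\}}=x_{uv}+x_{vu}$ and $z_v=y_v$, it minimizes $\sum_e w_ez_e$. Note that $\sum_e z_e=2k+1$. DCut additionally requires that every cut separating $0$ from $v$ has capacity at least $y_v$. Hence $\mathrm{Init}(w)\le\mathrm{DCut}(w)$.

### 2.2 Arbitrary Formulations

A *formulation* is a polyhedron $\mathcal Q$, in the variables $z$ and any further variables, such that the incidence vector of every k-edge tree of $K_n$ extends to a point of $\mathcal Q$. Its *size* is its number of inequalities. Its *bound* $\mathcal Q(w)$ is the infimum of $\sum_e w_ez_e$ over $\mathcal Q$. For a permutation $\pi$ of $V$, define $w^\pi$ by $w^\pi_{\pi(e)}=w_e$.

**THEOREM 2.1.** *For all $\Delta,c,\varepsilon>0$ there are $g$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le k<n$. Let $\mathcal Q$ be a formulation of size at most $n^c$. Let $w$ be weights in $[0,1]$ whose light edges, after at most $\varepsilon n$ of them are removed, form a graph $G$ of maximum degree at most $\Delta$ and girth greater than $g$. Then a uniformly random permutation $\pi$ satisfies*

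$$\mathcal Q(w^\pi)\le\mathrm{Init}(w)+2\varepsilon n\le\mathrm{DCut}(w)+2\varepsilon n$$

*with probability at least $1-1/n$.*

The formulation may be designed with full knowledge of $w$, as long as it is fixed before $\pi$. The renumbering cannot be omitted, since one inequality suffices to record the optimum of one numbered instance.

## 3. TRANSFORMATION INTO A PACKING OF SMALL TREES

### 3.1 Pieces

We assume $\Delta\ge2$. Number the edges at each node of $G$, and call these numbers *ports*. A *piece* is a rooted subtree with at most $s$ nodes, flagged *active* or *idle*. Its *shape* consists of the flag and the port sequences leading from the root to its nodes. A piece is determined by its root and shape, and the shape orders its nodes. We write $V(S)$ for the nodes of a set $S$ of pieces. A *packing* is a set of node-disjoint pieces.

**LEMMA 3.1.** *For every $\varepsilon_1>0$ there are $s$ and $K$, depending only on $\Delta$ and $\varepsilon_1$, with the following property. If $G$ has girth greater than $2s$ and $(x,y)$ satisfies (1), there are multiples $\lambda_P\ge0$ of $1/K$ such that, for all nodes $v$ and all elements $e$ of $G$,*

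$$\sum_{P\ni v}\lambda_P=1,\qquad \sum_{\text{active }P\ni e}\lambda_P\ge z_e-3\varepsilon_1,\qquad \sum_{\text{active }P}|V(P)|\,\lambda_P\le(1-\varepsilon_1)(k+1).$$

PROOF. Restrict $x$ to $G$ and let $j=\lceil1/\varepsilon_1\rceil$. We grow random trees in phases $0,\dots,j-1$. In each phase, mass $(y_v-\sum_u x_{uv})/j$ of new trees starts at $v$, without a parent. In phase 0, a further mass $x_{uv}/j$ starts at $v$ with the nominal parent $u$, which is not part of the tree.

A node $u$ adopts each neighbor $v$ other than its parent, for the next phase, independently with probability $x_{uv}/(y_u-x_{vu})\le1$, where $0/0=0$. By induction, in every phase $v$ has parent $u$ with mass $x_{uv}/j$. So node $v$ has total mass $y_v$, and edge $e$ has total mass $(1-1/j)z_e$.

These trees, with $s=\Delta^j$, are the active pieces. Multiply their masses by $1-\varepsilon_1$ and round down to multiples of $1/K$. Each element lies in boundedly many pieces, so it loses at most $\varepsilon_1$ by rounding if $K$ is large. Idle one-node pieces fill the mass at each node up to 1. □

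We discard pieces of mass zero. The *mark* of a node lists the shapes and masses of the pieces rooted there. A *marked graph* is a port-numbered graph of degree at most $\Delta$ whose marks describe pieces of total mass 1 at each node. All of its masses are multiples of $1/K$.

### 3.2 Local Distributions

In general no random packing has marginals close to $\lambda$. On a subforest, however, we can construct one. Fix a rational $0<\eta\le1/2$.

Each node $v$ receives a *state*, which is a piece containing $v$ with law $\lambda$. On an edge $uv$ we couple the states as follows. For each $P$ containing both ends, both states equal $P$ with probability $\lambda_P$. Otherwise the states are independent, each conditioned on not containing the other end.

Declare each edge *open* independently with probability $1-\eta$. On each open component, independently, sample the Markov field with these edge marginals. A piece $P$ of the forest is *chosen* if all its nodes have state $P$ and an independent coin of bias $1-\eta$ succeeds. The chosen pieces form a packing, and

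$$(1-\eta)^s\lambda_P\le\Pr[P\text{ is chosen}]\le\lambda_P. \tag{2}$$

Let $r\ge2$, $L\ge16s$ and $g>(rs)^2L$, and consider a marked graph of girth greater than $g$. For a set $S$ of at most $r$ pieces, let $G_S$ be the union of all paths of length at most $L$ between nodes of $V(S)$. This is a forest. Let $m(S)$ be the probability that the experiment on $G_S$ chooses all of $S$.

Join two pieces of $S$ if their distance is at most $L$, and call the components *clusters*. Different clusters have disjoint forests, so $m$ is multiplicative over clusters. We use this rule to define $m(S)$ for all $S$, giving the value 0 to clusters with more than $r$ pieces. Thus $0\le m\le1$, $m(\emptyset)=1$, and $m(S)=0$ unless $S$ is a packing.

For $Z\subseteq\mathcal A$ and $S\cap\mathcal A=\emptyset$, put

$$m_{\mathcal A,Z}(S)=\sum_{Z\subseteq Z'\subseteq\mathcal A}(-1)^{|Z'\setminus Z|}\,m(S\cup Z'). \tag{3}$$

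We call this operation *pinning* $\mathcal A$ to $Z$. The next lemma is a variant of the noisy propagation used for Sherali–Adams lower bounds [de la Vega and Kenyon-Mathieu 2007].

**LEMMA 3.2.** *For every $r$ and all sufficiently large $L$, the following holds whenever $|\mathcal A|\le r$. The numbers $m_{\mathcal A,Z}(\emptyset)$ form a probability distribution on the packings $Z\subseteq\mathcal A$.*

PROOF. The numbers sum to 1 and vanish for non-packings. Let $S\subseteq\mathcal A$. The experiments on $G_S$ and $G_{\mathcal A}$ give the same law on $V(S)$, unless two of its nodes are joined by an open path longer than $L$. Hence $m_{\mathcal A,Z}(\emptyset)$ differs by at most $2^r(rs)^2(1-\eta)^L$ from the probability that the experiment on $G_{\mathcal A}$ chooses exactly $Z$ from $\mathcal A$.

For a packing $Z$, that probability has a positive lower bound independent of $L$. Indeed, open the edges inside the pieces of $Z$, close the edges leaving them, give these pieces their own states, and prescribe all coins of $\mathcal A$. □

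### 3.3 Gadgets

Two pieces are *near* if their roots have distance at most $7s$. We always take $r$ at least as large as the possible number of pieces near a given one. The *type* of a node is its ball of radius $10s$, with ports and marks. It determines the pieces rooted within distance $7s$ and all values of $m$ on them. There are finitely many types.

We now construct graphs in which these values come from a true random packing. The technique is known from the approximation of processes on trees by finite graphs [Elek 2010; Bordenave and Caputo 2015].

**LEMMA 3.3.** *There is a finite list of connected marked graphs of girth greater than $g$, called* gadgets, *with the following properties.*

*(i) Each gadget has a random packing $Z$ with $\Pr[S\subseteq Z]=m(S)$ whenever the pieces of $S$ are rooted within distance $7s$ of a common node.*

*(ii) Every sufficiently large marked graph of girth greater than $g$ can be turned into the disjoint union of a gadget and a smaller graph by rewiring $O(1)$ edges. Every node keeps its type, and the girth remains greater than $g$.*

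PROOF. Color each port by its number, the number of the opposite port, and the balls of radius $10s-1$ around the two ends. The type of a node determines its colors. Exchanging the two ends *reverses* a color.

A multiset of types is *balanced* if its ports can be paired so that paired ports have reversed colors. Any such pairing gives a multigraph. In its universal cover every node has its prescribed type, by induction on the radius.

Balance means that each color occurs as often as its reverse, and each self-reverse color occurs an even number of times. Differences of nested balanced multisets are therefore balanced. By Dickson's lemma there are finitely many minimal nonempty balanced multisets, and every balanced multiset is a sum of these. We build one gadget for each. Let $\Gamma_0$ be a multigraph realizing it, which is connected by minimality.

(i) Run the experiment of Section 3.2 on the universal cover of $\Gamma_0$. The *pattern* at a node lists the chosen pieces rooted within distance $7s$. Patterns have rational probabilities. Replace each node of $\Gamma_0$ by the same number of copies, carrying the patterns in exactly these proportions.

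For an edge $uv$, the patterns at $u$ and $v$ induce the same law on their common domain. So we can match the copies of $u$ with those of $v$ consistently, which gives a cover $\Gamma_1$. Let each copy choose the piece, if any, that its pattern roots at it. By induction on the length, each pattern correctly predicts the choice at the end of every non-backtracking walk of length at most $7s$.

Free groups are residually finite. Hence $\Gamma_0$ has a finite connected normal cover $\Gamma$ of girth greater than $g$ that covers every component of $\Gamma_1$. Pick a component with probability proportional to its size, pull its choices back to $\Gamma$, and apply a uniformly random deck transformation. Every node of $\Gamma$ now sees each pattern with the correct probability. We take $\Gamma$ as the gadget.

(ii) The types of a large graph contain many copies of some minimal multiset. We can therefore greedily select nodes with the types of its gadget $\Gamma$, at mutual distance greater than $2g$. Connect them as in $\Gamma$. Whenever two of their ports are joined, also join the two ports formerly opposite to them. Colors are respected, so all types are preserved.

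Outside the gadget, the new edges form a matching on the former neighbors of the selected nodes. An old path between two such neighbors has length at least $g-1$, and at least $2g-1$ if they belonged to different selected nodes. Thus every cycle with a new edge is longer than $g$. □

## 4. A NEARLY POSITIVE OPERATOR

In this section, implied constants may depend on all fixed parameters. They do not depend on $n$, the graph, or the functions considered.

### 4.1 Labels and Slots

Let $\Omega$ be a set of at most $n^4$ *labels*, and give the nodes independent uniform labels $X=(X_v)_{v\in V}$. A *slot* of shape $\tau$ holds one label for each node of $\tau$. We consider functions $f$ of $M_\tau\le2n$ independent uniform slots of each shape $\tau$. They are always *symmetric*, i.e., invariant under permuting slots of the same shape. We say that $f$ has *reserve* $\beta$ if

$$M_\tau\ge\sum_{P\text{ of shape }\tau}\lambda_P+\beta n\qquad\text{for all }\tau.$$

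Write $f=\sum_I f_I$ for the Hoeffding decomposition over sets $I$ of slots. The component $f_I$ depends only on the slots in $I$ and has mean zero in each of them. The *degree* of $f$ is the largest $|I|$ with $f_I\ne0$.

We use the following consequence of Bourgain's symmetrization theorem and hypercontractivity [O'Donnell 2014, Section 10.4]. For each $p\ge2$ there is $C$ such that, for all $D\ge1$,

$$\Big\|\sum_{|I|\le D}c_If_I\Big\|_p\le C^D\|f\|_p\qquad\text{whenever all }|c_I|\le1. \tag{4}$$

For a packing $S$, let $f_S(X)$ be the component for a set of slots with the shapes of $S$, evaluated at the label tuples $X_P$, $P\in S$. Define

$$\Lambda f(X)=\sum_{|S|\le D}m(S)\,f_S(X).$$

If $m$ came from a true random packing that fits into the slots, and $f$ had degree at most $D$, then $\Lambda f(X)$ would be an average of values of $f$.

The noise operator $T_\theta$ keeps each label with probability $\theta$ and resamples it otherwise. It acts on functions of slots and on functions of $X$. Since only packings contribute, it commutes with $\Lambda$. Put $\theta=1-\eta$.

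**THEOREM 4.1.** *Fix $\Delta,s,K,\eta$ and $c_1\ge1$. There are $C_1$ and $r_0$ such that the following holds for every fixed $r\ge r_0$, with $L$ and $g$ as in Section 3, $D=\lceil C_1\log n\rceil$ and $n$ large. For every marked graph $G$ on $n$ nodes of girth greater than $g$, and every symmetric $f$ with values in $[0,1]$ and reserve $\eta$,*

$$\Pr\big[\Lambda T_\theta^2f(X)<-n^{-c_1}\big]\le n^{-c_1}.$$

### 4.2 Local Perturbations

Let $p=2+\delta$ with $0<\delta\le1/2$, and let $\kappa=\delta/10$. We measure negativity by

$$\Phi(t)=\max(-t,0)^p,\qquad\Psi(F)=\mathbb E\,\Phi(F).$$

Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise. This function is convex, and $\psi(t+t')\le2\psi(t)+2\psi(t')$.

**LEMMA 4.2.** *Let $H$ be a function of two independent i.i.d. sequences $a_1,\dots,a_N$ and $b_1,\dots,b_N$, symmetric in each. Let $H_a$ and $H_{ab}$ be its components for $\{a_1\}$ and $\{a_1,b_1\}$.*

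*(i) $\mathbb E|H_a|^p=O(\mathbb E|H|^p/N)$ and $\mathbb E|H_{ab}|^p=O(\mathbb E|H|^p/N^2)$.*

*(ii) If $0\le H\le e^t$ and $\mathbb EH\le1$, where $\log N\le t=O(N)$, then $\mathbb E\psi(H_a)=O(t/N)$ and $\mathbb E\psi(H_{ab})=O((t/N)^{3/2})$.*

PROOF. (i) Map $H$ to the list of its $N$, respectively $N^2$, components of the given kind. This map is bounded from $L^2$ to $\ell^2(L^2)$ by orthogonality. It has norm at most 4 from $L^\infty$ to $\ell^\infty(L^\infty)$. The Riesz–Thorin theorem and symmetry give the claim.

(ii) Adding a constant, assume $\mathbb EH=1$. Write $H(\mathbf b)$ for the conditional expectation given all $b_i$, and $H(a,\mathbf b)$ if $a_1=a$ is given as well. Relative entropy with respect to a product measure is superadditive, so

$$N\,\mathbb E\Big[H(a,\mathbf b)\log\frac{H(a,\mathbf b)}{H(\mathbf b)}\Big]\le\mathbb E[H\log H]\le t+1.$$

Let $\varrho(a)=\mathbb E_{\mathbf b}|H(a,\mathbf b)-H(\mathbf b)|+1/N$. We have $\psi(y-1)=O(y\log y-y+1)$ for $y\ge0$. Jensen's inequality for the density $H(\mathbf b)$ therefore gives $\mathbb E\psi(\varrho)=O(t/N)$. As $|H_a|\le\varrho$, the first bound follows.

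Now fix $a$. Apply the first bound to the positive and negative parts of $(H(a,\cdot)-H(\cdot))/\varrho(a)$. This gives $\mathbb E_{b_1}\psi(H_{ab}/\varrho)=O(t/N)$. Hence $\mathbb E_{b_1}\psi(H_{ab})$ is $O(\varrho t/N)$ if $\varrho\le1$, by convexity. Otherwise it is at most $2\mathbb E_{b_1}|H_{ab}|=O(\varrho\sqrt{t/N})$. Finally, $\mathbb E\varrho=O(\sqrt{t/N})$ and $\mathbb E[\varrho\,1_{\varrho>1}]=O(t/N)$. □

For a node set $I$, let $\mathbb E_I$ average over the labels in $I$, and let $d_I=1-\mathbb E_I$. Let $I^j$ be the set of nodes within distance $js$ of $I$. Fix two node sets $A,B$ of size at most $s$ and at distance greater than $5s$, where $A$ may be empty. No piece meets both $A^2$ and $B^2$.

We call a function $h(X)$ *smooth* if it has the following two properties.

(S1) There are a packing $Z$ of $O(1)$ pieces and a function $0\le H(u;X)\le e^{O(\log^2n)}$ such that $h$ arises by writing the tuples $X_P$, $P\in Z$, into distinct slots of $u$ and averaging over the other slots. Here $u$ has linearly many slots of each shape, and $H$ is symmetric in them. The second argument of $H$ does not involve the labels in $A^2\cup B^2\cup V(Z)$.

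(S2) $\mathbb E_Ih=O(h)$ pointwise, for all $I$ of bounded size.

**LEMMA 4.3.** *Let $F=q^+-q$, where $q^+$ and $q$ are sums of $O(1)$ smooth functions. Suppose that the functions $H$ behind $q$ satisfy $\mathbb EH^p\le\xi$, where $\xi\ge n^{-O(1)}$. Then*

$$\Psi(F)-\Psi(\mathbb E_BF)=O(n^{-\kappa}\xi), \tag{5}$$

$$\Psi(F)-\Psi(\mathbb E_AF)-\Psi(\mathbb E_BF)+\Psi(\mathbb E_{A\cup B}F)=O(n^{-1-\kappa}\xi). \tag{6}$$

Note that the errors are proportional to $\xi$, however large $q^+$ is.

PROOF. Put $\hat q=q^++q$ and $\nu=(\log^2n)/n$.

*Basic estimates.* For a smooth term, regard the pieces of $Z$ meeting a given subset of $A^2$ as one variable $a_1$. Regard those meeting a given subset of $B^2$ as $b_1$. The free slots provide linearly many copies of both, so Lemma 4.2 applies. Part (i) gives

$$\mathbb E|d_{A^2}q|^p,\ \mathbb E|d_{B^2}q|^p=O(\xi/n),\qquad\mathbb E|d_{A^2}d_{B^2}q|^p=O(\xi/n^2). \tag{7}$$

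Let $C$ be any constant, let $I\subseteq A^2$, and let $R\ge\xi^{1/p}$ be a function that does not depend on the labels in $B^1$. Then

$$\mathbb E_{B^1}\big[1\{\mathbb E_{I\cup B}\hat q\le CR\}\,\psi(d_B\mathbb E_IF/R)\big]=O(\nu). \tag{8}$$

To see this, consider one term $h$. By (S2), the indicator forces the mean of $\mathbb E_Ih$ over the pieces of $Z$ meeting $B$ to be $O(R)$. This weaker condition does not depend on the labels of those pieces. So Lemma 4.2(ii) applies with all other labels fixed. Applying $d_B$ to the resulting component costs only a constant factor, by convexity. The same holds with $A$ and $B$ exchanged.

Similarly, if $R$ does not depend on the labels in $A^2\cup B^2$, and $J\in\{B,B^1\}$, then

$$\mathbb E_{A^2\cup B^2}\big[1\{\mathbb E_{A\cup B}\hat q\le CR\}\,\psi(d_Ad_JF/R)\big]=O(\nu^{3/2}). \tag{9}$$

Finally, for $I\subseteq I'\subseteq A\cup B$, property (S2) gives

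$$\mathbb E_IF\ge-O(q),\qquad\text{and}\qquad\mathbb E_IF<0\ \Rightarrow\ \mathbb E_{I'}\hat q=O(q). \tag{10}$$

*One perturbation.* Let $I\in\{\emptyset,A\}$, $\sigma_1=\mathbb E_{B^2}q+\xi^{1/p}$ and $R_1=n^\kappa\sigma_1$. We bound $|\Phi(\mathbb E_IF)-\Phi(\mathbb E_{I\cup B}F)|$ using (10). If $q>R_1$, it is $O(q^p)=O(|d_{B^2}q|^p)$. Otherwise it vanishes unless $\mathbb E_{I\cup B}\hat q=O(R_1)$, and it is $O(R_1^p)\min(1,|d_B\mathbb E_IF|/R_1)$. Thus (8) yields

$$\mathbb E_{B^2}\big|\Phi(\mathbb E_IF)-\Phi(\mathbb E_{I\cup B}F)\big|=O\big(n^{\kappa p}\nu^{1/2}\sigma_1^p+\mathbb E_{B^2}|d_{B^2}q|^p\big). \tag{11}$$

As $\kappa p\le\delta/4\le1/8$, this and (7) prove (5).

For (6), let $\sigma=\mathbb E_{A^2\cup B^2}q+\xi^{1/p}$ and $R=n^\kappa\sigma$. Let $\mathcal G$ be the event $\mathbb E_{A\cup B}\hat q\le R$. Take an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,\infty)$ and 0 on $(-\infty,-2]$. With $\varphi=\Phi\chi$, split

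$$\Phi(t)=1_{\mathcal G}R^p\varphi(t/R)+\Phi_1(t).$$

We bound the alternating sum in (6) for the two parts separately.

*The part $\Phi_1$.* We have $0\le\Phi_1\le\Phi$ and $|\Phi_1(t)-\Phi_1(t')|=O(|\Phi(t)-\Phi(t')|)$. By (10), all four values of $\Phi_1$ vanish unless $q\ge R/C$, for some constant $C$.

Write $q=\mathbb E_{A^2\cup B^2}q+q_A+q_B+q_{AB}$ for the Hoeffding decomposition in the two label groups $A^2$ and $B^2$. Suppose that $q\ge R/C$, but $q_A$ and $q_B$ are both below $R/(4C)$. Then $q\le4q_{AB}$, so this case contributes $O(\xi/n^2)$ by (7).

The event $q_A\ge R/(4C)$ does not depend on the labels in $B^2$. On this event we apply (11) for both values of $I$. Here $\sigma_1=\sigma+q_A\le2q_A$, so the first term contributes $O(n^{\kappa p}\nu^{1/2}\xi/n)$.

For the second term, note that $d_{B^2}q=q_B+q_{AB}$. Given the labels outside $A^2\cup B^2$, our event is independent of $q_B$, and Markov's inequality bounds its probability by $O(n^{-\kappa})$. By (7), the contribution is $O(n^{-1-\kappa}\xi)$. The event $q_B\ge R/(4C)$ is symmetric.

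*The part $\varphi$.* Fix the labels outside $A\cup B$, which determines $R$ and $\mathcal G$. Write $F/R=t_0+\alpha+\beta+\gamma$, where

$$\alpha=d_A\mathbb E_BF/R,\qquad\beta=d_B\mathbb E_AF/R,\qquad\gamma=d_Ad_BF/R.$$

The derivatives $\varphi'$ and $\varphi''$ are bounded, and $\varphi''$ is $\delta$-Hölder. Hence the remainder $\rho(t,a)=\varphi(t+a)-\varphi(t)-\varphi'(t)a$ satisfies

$$\rho(t,a)=O(\psi(a)),\qquad\rho(t+b,a)-\rho(t,a)=O\big(\psi(a)\min(1,|b|)^\delta\big).$$

Up to the mean-zero term $\varphi'(t_0)\gamma$, dropping $\gamma$ from $\varphi(F/R)$ costs

$$O\big(\psi(\gamma)+|\gamma|\min(1,|\alpha+\beta|)\big)=O\big(n^{1/4}\psi(\gamma)+n^{-1/4}\psi(\alpha+\beta)\big).$$

Multiply by $1_{\mathcal G}$ and average over $A^2\cup B^2$. By (8) and (9), the result is at most $n^{-5/4+o(1)}$.

Up to a mean-zero multiple of $\alpha$, the remaining alternating sum is

$$\rho(t_0+\beta,\alpha)-\rho(t_0,\alpha)=O\big(\psi(\alpha)\min(1,|\beta|)^\delta\big).$$

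Write $\alpha=\bar\alpha+\mathbb E_Bd_Ad_{B^1}F/R$ with $\bar\alpha=d_A\mathbb E_{B^1}F/R$. By (9) and convexity, the second summand contributes $O(\nu^{3/2})$.

On $\mathcal G$ we have $\mathbb E_{A\cup B^1}\hat q=O(R)$. Neither this condition nor $\bar\alpha$ depends on the labels in $B^1$. So we may first average $1_{\mathcal G}\min(1,|\beta|)^\delta$ over $B^1$, which gives $O(\nu^{\delta/2})$ by (8). We then apply (8) to $\bar\alpha$, with $A$ and $B$ exchanged and $I=B^1$. This contributes $O(\nu^{1+\delta/2})$.

Since $\mathbb ER^p=O(n^{\delta/4}\xi)$, all contributions are $O(n^{-1-\kappa}\xi)$. □

### 4.3 Rewiring

PROOF OF THEOREM 4.1. Let $f_0$ be the part of $T_\theta f$ of degree at most $D$. The difference $T_\theta f-f_0$ has $L^2$-norm at most $\theta^D$, and $L^4$-norm at most $1+C^D$ by (4). By Hölder's inequality, its $L^p$-norm is at most $2\theta^{D/2}$ if $\delta$ is small in terms of $\eta$. Fix such a $\delta$, and then $C_1$, so that

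$$\Psi(f_0)\le n^{-2c_1p},\qquad\|f_0\|_p\le2. \tag{12}$$

We prove a bound for a larger class of weights. A *model* is a marked graph on $V$ of girth greater than $g$, with the same marks as $G$, in which some gadget components are declared *real*. Its weight $m(S)$ is the product of the true probabilities in the real components and the value of Section 3.2 in the rest. Lemma 3.2 remains valid.

A *system* arises from a model by pinning a set $\mathcal A$ as in (3) and by *deleting* some pieces. Sets containing a pinned or deleted piece get weight 0. All other pieces are *present*. Every system has its own operator $\Lambda$.

*A crude bound.* Propose each piece independently with a small constant probability, and keep the proposed pieces that meet no other proposed piece. If more than $\eta n/2$ remain, discard them all. The resulting packing $Z$ contains any given packing $S$ with $|S|\le D$ with probability at least $K_1^{-D}$, where $K_1$ depends only on $\Delta,s,\eta$.

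For a system with weights $m'$ and any symmetric $f'$,

$$\Lambda f'=\mathbb E_Z\sum_{S\subseteq Z,\,|S|\le D}\frac{m'(S)}{\Pr[S\subseteq Z]}\,f'_S(X).$$

For fixed $Z$ the tuples $X_P$ are independent, and they fit into the slots if $f'$ has reserve $\eta/2$. With at most $r$ pinned pieces we have $|m'|\le2^r$. So (4) gives $\mathbb E|\Lambda f'|^p\le n^{C_0}\mathbb E|f'|^p$ for large $n$. The exponent $C_0$ does not depend on $r$, $L$ or $g$.

*The induction.* Choose $\ell^*$ with $C_0-\kappa\ell^*/2\le-6c_1$. Let $a=a(\Delta,s)$ bound the number of pieces meeting $A^2\cup B^2$, and take $r_0\ge a\ell^*$. Write $T=T_{\theta^{1/\ell^*}}$.

We claim the following for $0\le\ell\le\ell^*$, every constant $d$, and large $n$. Consider a system with at most $(\ell^*-\ell)a$ pinned and at most $d$ deleted pieces. Let $f'$ be symmetric, with degree at most $D$ and reserve $(1+\ell/\ell^*)\eta/2$. Then

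$$\Psi(\Lambda T^\ell f')\le2\Psi(f')+n^{C_0-\kappa\ell/2}\,\mathbb E|f'|^p. \tag{13}$$

For $\ell=\ell^*$ and $f'=f_0$, the theorem follows from (12), (13) and Markov's inequality. The case $\ell=0$ is the crude bound.

Assume the claim for $\ell$, and let the system and $f'$ be admissible for $\ell+1$. Normalize $\mathbb E|f'|^p=1$, and let $\xi$ be the right-hand side of (13) for $\ell$. We call $\Psi(\Lambda T^{\ell+1}f')$ the *value* of a system. We follow this value while changing the system.

*Step 1: Deleting pieces.* Given $A$ and $B$, let $\mathcal A'$ be the set of present pieces meeting $A^2\cup B^2$. Set aside $\lfloor\eta n/(2\ell^*)\rfloor$ slots of each shape, and call their contents $u$. For a packing $Z\subseteq\mathcal A'$, let $\Lambda_Z$ be the operator obtained by also pinning $\mathcal A'$ to $Z$. Put

$$H_Z(u;X)=\Lambda_Z\big[(T^\ell f')(u,\cdot)\big](X).$$

This function is symmetric in $u$. It does not involve the labels in $A^2\cup B^2\cup V(Z)$, because (3) vanishes unless $S\cup Z$ is a packing. Since $D=O(\log n)$ and $|\Omega|\le n^4$, both $|f'|$ and $|H_Z|$ are at most $e^{O(\log^2n)}$.

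The function $(T^\ell f')(u,\cdot)$ is $T^\ell$ applied to an average of restrictions of $f'$. Apply (13) for each $u$ and average. Jensen's inequality gives $\Psi(H_Z)\le\xi$.

Now write the tuples of $Z$ into $u$ and average over the other slots of $u$. This turns the component for $S$ into $\sum_{S'\subseteq Z}(T^\ell f')_{S\cup S'}(X)$. By Möbius inversion of (3), the sum of the resulting functions over all $Z$ is $\Lambda T^\ell f'$.

Split each $H_Z$ into its positive and negative part before this substitution, and apply $T$ once more. This represents $F=\Lambda T^{\ell+1}f'$ as required in Lemma 4.3. Property (S2) holds because $T$ resamples all labels of a bounded set with constant probability.

Deleting a piece $P$ does not change $\mathbb E_{V(P)}F$, since all terms containing $P$ have mean zero. Apply Lemma 4.3 with $B=V(P)$, and with $A=\emptyset$ or $A=V(P')$, before and after the deletions. We obtain two facts.

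(D1) Deleting one piece changes the value by $O(n^{-\kappa}\xi)$.

(D2) If $P$ and $P'$ are not near, deleting $P'$ changes the effect of deleting $P$ by $O(n^{-1-\kappa}\xi)$.

They hold for all systems admissible for $\ell+1$ with $O(1)$ deleted pieces.

*Step 2: Removing the pins.* Delete the $O(1)$ pieces that lie within distance $L$ of a pinned piece or share a real component with one. The remaining weights equal those of the unpinned model times $m_{\mathcal A,Z}(\emptyset)$. By Lemma 3.2 this factor lies in $[0,1]$, so omitting it does not decrease the value.

Then restore all absent pieces in the unpinned model. By (D1), at a cost of $O(n^{-\kappa}\xi)$ we may assume that nothing is pinned or deleted.

*Step 3: Splitting off a gadget.* Apply Lemma 3.3(ii) to the non-real part, and declare the new gadget real. We show that the value changes by $O(n^{-1-\kappa}\xi)$.

Let $W$ consist of the selected nodes and their former neighbors. Distances to $W$ are the same before and after the change. We identify pieces by root and shape. Let $\mathcal D$ be the set of pieces rooted within distance $L+20s$ of $W$. Let $\mathcal O$ be the set of those rooted at distance greater than $2L+30s$. After deleting $\mathcal D$, the two systems coincide.

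In either system, delete $\mathcal D$ in uniformly random order. When $P$ is deleted, let $\mathcal N$ be the set of present pieces near $P$, including $P$. Use (D2) $O(1)$ times. Up to $O(n^{-1-\kappa}\xi)$, deleting $P$ has the same effect as it would if only $\mathcal O\cup\mathcal N$ were present.

The sets $\mathcal O$ and $\mathcal N$ use different nodes, and the weights factorize between them. Moreover, $\mathcal O$ and its weights are the same in both systems. So this effect depends only on the isomorphism class of $(\mathcal N,P)$, including shapes, shared nodes and the values of $m$.

This class has the same distribution in both systems. If the root of $P$ has distance greater than $10s$ from $W$, its neighborhood is untouched. Otherwise all pieces near $P$ belong to $\mathcal D$. The distribution is then determined by the type of the root, also in the real gadget by Lemma 3.3(i). Summing over $P\in\mathcal D$ proves the assertion.

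*Step 4: The real system.* After at most $n$ applications of Step 3, only $O(1)$ nodes lie outside real components. Delete their pieces. The total change of the value is $O(n^{-\kappa}\xi)$.

The weights now come from a true random packing $Z$, which is independent across gadgets. By (2) and Hoeffding's inequality, $Z$ fits into the slots except with probability $e^{-\Omega(n)}$. If it fits, $\sum_{S\subseteq Z}f'_S(X)$ is distributed as a conditional expectation of $f'$. In any case its absolute value is at most $e^{O(\log^2n)}$. By Jensen's inequality, the value of the real system is at most $\Psi(f')+e^{-\Omega(n)}$.

The original value is therefore at most $\Psi(f')+O(n^{-\kappa}\xi)$. For large $n$ this implies (13) for $\ell+1$. □

## 5. POLYHEDRAL COMPARISON

PROOF OF THEOREM 2.1. We may assume $\varepsilon<1$. Let $\varepsilon_1=\varepsilon/(6\Delta+6)$. If $k<\varepsilon_1n$, every tree weighs at most $\varepsilon n$ and we are done. Otherwise apply Lemma 3.1 to an optimal solution $z$ of Init.

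The remaining constants are chosen in this order: a large block size $b$, a small $\eta$, then $c_1$, $r$, $L$ and $g$.

*From labels to a permutation.* Form $\lfloor n/b\rfloor$ disjoint blocks of $b$ nodes of $K_n$. A label consists of a block and a priority in $\{1,\dots,n^3\}$. With probability $1-O(n^{-2})$ all labels $X_v$ are distinct, which we assume.

If $X_v$ has rank $i\le b$ among the labels of its block, let $\pi(v)$ be the $i$th node of that block. Complete $\pi$ uniformly at random. Since the labels are exchangeable, $\pi$ is a uniform permutation.

Call $v$ *bad* if its rank exceeds $b$ or its block holds more than $2b$ labels. The expected number of bad nodes is $O(n/\sqrt b)$. For large $b$, the bounded differences inequality shows that there are at most $\varepsilon_1n$ of them, except with probability $e^{-\Omega(n)}$.

*From slots to a tree.* Take the least slot numbers $M_\tau$ with reserve $\eta$. For small $\eta$, the active slots hold at most $k+1$ labels in total.

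Given slot contents $u$, rank the distinct labels within each block, using both active and idle slots. A label is *valid* if it occurs once and has rank at most $b$. It then names a node as above. The valid labels in active slots, with the edges their shapes prescribe between them, form a forest on at most $k+1$ nodes.

Extend this forest to a k-edge tree by a fixed rule, and let $\zeta(u)\in\mathcal Q$ be a fixed point representing that tree. The function $\zeta$ is symmetric. Put $\mathcal L=\Lambda T_\theta^2$, and define coordinatewise

$$\zeta^*=\mathcal L\zeta(X).$$

Since $\mathcal L$ is linear and $\mathcal L1=1$, this point satisfies all equations of $\mathcal Q$. Its $z$-part satisfies $\sum_e z^*_e=2k+1$.

*Nonnegative test functions.* We apply Theorem 4.1 to the slacks of $\zeta(u)$ in the inequalities of $\mathcal Q$, to the coordinates $z_e(u)$, and to one more family.

Let $e'$ be an element whose nodes lie in blocks. A slot *touches* $e'$ if it holds a label from one of these at most two blocks. Let $\mathcal U$ be a family of sets of touching slot contents, each with its shape. Suppose that the tree contains $e'$ whenever the touching slots hold exactly the members of some $U\in\mathcal U$, once each. Then

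$$z_{e'}(u)\ \ge\ \sum_{U\in\mathcal U}\ \sum_{\text{occurrences of }U\text{ in }u}\big(1-\#\{\text{other slots touching }e'\}\big). \tag{14}$$

Indeed, at most one summand is positive, and in that case $z_{e'}(u)=1$. We include the slack of (14) for all families in which $|\mathcal U|$ and all $|U|$ are below a sufficiently large constant, depending on $\Delta,s,b$.

For some constant $C_2\ge c$ there are at most $n^{C_2}$ test functions, and the slacks of (14) are at most $n^{C_2}$. Take $c_1=C_2+3$. Except with probability $O(n^{-3})$, all test functions $f$ satisfy

$$\mathcal Lf(X)\ge-n^{-c_1}\max f. \tag{15}$$

*The coordinates of $\zeta^*$.* Let $e$ be an element of $G$ without bad nodes. Let $W$ be the set of at most $4b$ nodes whose labels lie in the blocks of $e'=\pi(e)$. Consider the packings $U$ that cover $W$, consist of pieces meeting $W$, and have an active piece containing $e$. Their label tuples form a family admissible in (14). We evaluate $\mathcal L$ on the right-hand side, which has bounded degree.

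Consider a sum, over distinct slots, of a product of one-slot functions $\phi_i$ with means $\mu_i$. Expand each factor as $\mu_i+(\phi_i-\mu_i)$. By definition, $\mathcal L$ maps a sum of centered products to

$$\sum_{\text{distinct }P_i}m(\{P_i\}_i)\prod_i\big(T_\theta^2\phi_i(X_{P_i})-\mu_i\big).$$

Suppose $\phi_i$ indicates the tuple $X_P$ with $P\in U$. Then $\mu_i\le n^{-3}$. Moreover, $T_\theta^2\phi_i(X_{P'})$ is $\theta^{2|V(P)|}+o(1)$ for $P'=P$, and at most $n^{-3}$ otherwise.

Let $\phi_\tau$ indicate that a slot of shape $\tau$ touches $e'$. Its mean is $\mu_\tau=O(1/n)$. Write $\tau(P)$ for the shape of $P$. The contribution of $U$ is, up to $o(1)$,

$$\theta^{2|V(U)|}\Big(m(U)-m(U)\sum_\tau M_\tau\mu_\tau-\sum_{P\notin U}m(U\cup\{P\})\big(T_\theta^2\phi_{\tau(P)}(X_P)-\mu_{\tau(P)}\big)\Big).$$

A piece contributing to the last sum avoids $W$, so $T_\theta^2\phi_{\tau(P)}(X_P)=O(\eta/n)$. For all but boundedly many pieces, $m(U\cup\{P\})=m(U)m(\{P\})$. By (2), $M_\tau$ exceeds $\sum_{\tau(P)=\tau}m(\{P\})$ by $O(\eta n)$. Hence the contribution is $(1-O(\eta))m(U)+o(1)$, where the constant in $O(\eta)$ depends only on $\Delta,s,b$.

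Take $r\ge r_0$ so large that Lemma 3.2 applies to the pieces meeting $W$. Then $\sum_U m(U)$ is the probability that the packing of that lemma covers $W$ and has an active piece containing $e$. By (2) and Lemma 3.1, this is at least $z_e-3\varepsilon_1-(4b+1)s\eta$. For small $\eta$ and large $n$, (14) and (15) give

$$z^*_{\pi(e)}\ge z_e-4\varepsilon_1.$$

Every other coordinate of $z^*$ is at least $-n^{-c_1}$. The objective equals $2k+1-\sum_e(1-w_e)z_e$, so only nodes and light edges matter. There are at most $(\Delta+1)n$ elements in $G$, and at most $(\Delta+1)\varepsilon_1n$ of them contain a bad node. At most $\varepsilon n$ light edges were removed. Thus $\zeta^*$ has $w^\pi$-weight at most

$$\mathrm{Init}(w)+5(\Delta+1)\varepsilon_1n+\varepsilon n+o(n).$$

*Feasibility.* For each inequality of $\mathcal Q$, choose a point $\zeta(u)$ of maximum slack. Let $\bar\zeta$ be the average of these points. In each inequality it has at least $n^{-c}$ times the maximum slack. By (15), the point $(1-1/n)\zeta^*+\bar\zeta/n$ lies in $\mathcal Q$. For large $n$ its weight is at most $\mathrm{Init}(w)+2\varepsilon n$. The failure probabilities sum to less than $1/n$. □

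## 6. APPLICATION TO EDGE AND NODE WEIGHTS

By Theorem 2.1, a gap of order $n$ for DCut on a locally tree-like instance is inherited by all polynomial-size formulations. We now show that such gaps occur.

Let $\mathcal H$ be an $a$-uniform hypergraph of bounded degree on $t$ vertices, where $2a$ divides $t$. Let $\mathrm{vc}(\mathcal H)$ be its vertex cover number. We build a graph from three parts:

- The vertices of $\mathcal H$ are the *cover nodes*.
- Each hyperedge gets a *tail*, a path of 100 nodes whose first node is adjacent to the $a$ cover nodes of the hyperedge.
- The *spine* is a path of $t$ nodes, joined to the cover nodes by a uniformly random perfect matching.

All other pairs of nodes are *penalty edges* of weight 2. We choose $k$ so that a tree omits exactly $t-t/a$ nodes. Halving all weights puts the instances below into the form of Section 2.

Set $y=1/a$ on the cover nodes and $y=1$ elsewhere. Send one unit from the root along the spine, and one unit along each tail. Put $1/a$ on each arc from the spine to a cover node and from a cover node to a tail. This point is feasible for DCut.

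Every tree meets the spine and misses at most $t/100$ tails. Root it at a spine node. Each tail that it meets is entered from a selected cover node of its hyperedge or by a penalty edge. Suppose it selects $j$ cover nodes and enters $j'$ tails by penalty edges. Then

$$j+j'\ge\mathrm{vc}(\mathcal H)-t/100. \tag{16}$$

**COROLLARY 6.1.** *There are sequences of instances on which the optimum exceeds the bound of every polynomial-size family of formulations, for almost all numberings, by*

*(i) a factor greater than $1.03$, with edge weights in $\{0,1,2\}$ and no node weights;*

*(ii) any prescribed constant factor, with node weights in $\{0,1\}$ and all edges free except the penalty edges.*

PROOF. (i) Let $a=2$ and let $\mathcal H$ be a random 6-regular graph. The expected number of independent sets of size $\alpha t$ has the exponential rate

$$-\alpha\ln\alpha-3(1-2\alpha)\ln(1-2\alpha)+5(1-\alpha)\ln(1-\alpha)$$

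[Bollobás 1981]. This is negative at $\alpha=0.37$, so $\mathrm{vc}(\mathcal H)\ge0.63t$ with high probability.

Give weight 1 to the non-penalty edges at cover nodes, and weight 0 to the spine and tail edges. The fractional point costs $3.5t$. By (16), every tree costs at least $3t-t/100+j+j'\ge3.61t$.

(ii) Let $\mathcal H$ be the union of $d$ independent random partitions into $a$-sets. Fix a set of $t/2$ vertices. Each of the first $\lfloor t/(4a)\rfloor$ parts of a partition lies inside it with conditional probability at least $4^{-a}$. For a large constant $d$, a union bound gives $\mathrm{vc}(\mathcal H)\ge t/2$ with high probability.

Give weight 1 to the cover nodes, and weight 0 to all other nodes and all non-penalty edges. The fractional point costs $t/a$. By (16), every tree costs at least $0.49t$, and $a$ is arbitrary.

In both cases $n=O(t)$, and the light edges form a bounded-degree graph with $O(1)$ expected cycles of each fixed length. So we can fix a sequence of such instances to which Theorem 2.1 eventually applies for all $c$ and $\varepsilon$. □

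*Remark 6.2.* The girth assumption cannot be dropped. Let $\mathcal H$ consist of $t/3$ disjoint triangles and use the weights of (ii). Then DCut gives at most $t/2$.

For one triangle with cover nodes $v_1,v_2,v_3$, pick a node $u_i$ in each of its three tails. Let $E_i$ be the set of penalty edges leaving the $i$th tail. Every tree satisfies

$$\sum_{i=1}^3\big(y_{v_i}+z(E_i)\big)\ge2-2\sum_{i=1}^3(1-y_{u_i}).$$

Add these inequalities to Init for all placements of the 303 nodes involved. This is a formulation of polynomial size. Average over the choices of the $u_i$ and sum over the triangles. Each penalty edge is counted at most twice, so the bound is at least $2t/3-t/100$ under every numbering.

## 7. CONCLUSION

On randomly numbered, locally tree-like instances with bounded weights, the initial LP of Chimani et al. already attains, up to $o(n)$, the best bound of any polynomial-size formulation for $K_n$. This includes the multi-commodity flow model, and hence DCut itself. It is consistent with the few cuts needed in their experiments, although our constants are far too large to predict anything at benchmark size.

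The theorem also indicates where improvements remain possible. It does not cover graphs with many short cycles, formulations of superpolynomial size, or inequalities generated after inspecting the numbered instance. We also charge missing edges a finite penalty. We do not know whether the result persists when their variables are fixed to zero.
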